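\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\HT}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
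\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Res}{Res}

\title{The Breakdown Point of Subquadratic Sparse Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Rebeschini showed that a $k$-sparse signal in $\R^n$ can be efficiently recovered from about $k(x^*_{max})^{-2}\log n$ exact Gaussian magnitude measurements, where $x^*_{max}$ is the relative size of its largest entry. We prove that this sample size still suffices, for all signals at once, when an adversary rewrites any fraction of the measurements below an explicit threshold $\eps_*(x^*_{max})$. The threshold $\eps_*(\rho)$ is asymptotic to $\frac{4}{\pi\sqrt e}\rho/\sqrt{2\log(1/\rho)}$ as $\rho\to0$ and increases to $0.239\ldots$ at $\rho=1$. It is sharp: at this fraction, efficient statistical query algorithms need sample size $k^2$ up to logarithmic factors. We also determine, for every magnitude profile and up to logarithmic factors, how the sample size must grow with the corrupted fraction.
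\end{abstract}

\section{Introduction}
Phase retrieval asks for a signal $\x^*\in\R^n$ given only the magnitudes of $m$ linear measurements. A $k$-sparse signal is stably determined by $\O(k\log(en/k))$ Gaussian measurements \citep{EM14}, whereas the standard polynomial-time methods use $\O(k^2\log n)$ \citep{CLM16,WZGAC18}.

\citet{WR21} showed that one large entry narrows this gap. Let $x^*_{max}=\|\x^*\|_\infty/\|\x^*\|_2$. Their Theorem~2 states that one step of Hadamard Wirtinger flow (HWF), followed by a local method, recovers a fixed signal from $\O(\max\{k\log n,\log^3n\}(x^*_{max})^{-2})$ measurements, provided that all non-zero entries have size $\Omega(\|\x^*\|_2/\sqrt k)$. \citet{CLY23} removed the last condition, and \citet{XZW24} removed the term $\log^3n$. The best bound we know of is that of \citet{XZW25}, stated for complex measurements. If $\rho_s\|\x^*\|_2$ denotes the norm of the $s$ largest entries, it has order
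\begin{equation}\label{eq:gesp}
\min_{p\le k}\max\{p^2\rho_p^{-4},\,k\rho_p^{-2}\}\log n .
\end{equation}

None of these guarantees allows outliers. Efficient methods that do allow them use at least of order $n$ measurements \citep{H17,ZCL18,DB26}. For sparse signals there are robust non-convex estimators \citep{HLX23,FYXL25}. In particular, \citet{HLX23} show that least absolute deviations on the amplitudes tolerates an adversarial fraction of about $0.2043$ with $\O(k\log(en/k))$ measurements, but this concerns the global minimizer of a non-convex program. We know of no earlier polynomial-time guarantee under adversarial corruption with $m\ll\min\{k^2,n\}$.

\subsection{Our Contributions}
First, we strengthen the theorem of \citet{WR21} to adversarially corrupted data, with no increase in the order of the sample size (Theorem~\ref{thm:main}). For any fixed $\delta>0$, a single set of $\O(k\rho^{-2}\log(en/k))$ measurement vectors allows efficient recovery of every $k$-sparse signal with $x^*_{max}\ge\rho$, under every corruption of a fraction $(1-\delta)\eps_*(\rho)$ of the observations. The curve $\eps_*$ is defined in \eqref{eq:curve}. The recovery is stable under dense noise, and nothing is assumed about the small entries.

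Second, we show that this curve is exact for every $\rho$, including its constant (Theorem~\ref{thm:lower}(a)). At the fraction $\eps_*(\rho)$, the sample size needed by efficient statistical query algorithms is at least of order $k^2/\log^2n$. The advantage of a large entry therefore disappears abruptly.

Third, we find the cost of corruption for every magnitude profile (Theorems~\ref{thm:profile} and~\ref{thm:lower}(b)). For instance, if the sorted entries decay like $i^{-1/4}$, the sample size at a small corrupted fraction $\eps$ is $k+\eps^2k^2$ up to logarithmic factors. For the same signal and $\eps=0$, the bound of \citet{WR21} is $k^{3/2}$ and \eqref{eq:gesp} is $k^{4/3}$.

\section{Sparse Phase Retrieval with Outliers}
Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $[n]=\{1,\dots,n\}$. We write $\xb=\x^*/\|\x^*\|$ and $\dist(\x,\x^*)=\min_\pm\|\x\pm\x^*\|$. The map $\HT_s$ keeps the $s$ entries of largest magnitude, and is the identity if $s\ge n$. Thus $\rho_s=\|\HT_s\xb\|$ and $\rho_1=x^*_{max}$. For a unit vector $\bu$, let $\mathbf P_{\bu}=\mathbf I-\bu\bu^T$. The letters $S,G$ denote independent standard Gaussian variables with density $\varphi$.

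We observe i.i.d.\ vectors $\A_1,\dots,\A_m\sim\mathcal N(0,\mathbf I_n)$ and real numbers $Y_1,\dots,Y_m$ such that
\begin{equation}\label{eq:model}
Y_j=|\A_j^T\x^*|+\xi_j\quad(j\notin\CC),\qquad|\CC|\le\eps m .
\end{equation}
The values $Y_j$ for $j\in\CC$ are arbitrary. We put $\xi_j=0$ on $\CC$ and $\bar\xi=\frac1m\sum_j|\xi_j|$. The set $\CC$, the corrupted values and the noise may all depend on $\x^*$ and on every $\A_j$. After squaring the observations, the model of \citet{WR21} is the case $\eps=\bar\xi=0$.

We now define the threshold. For $t,g>0$ and $\lambda,\mu\ge0$, let
\[
f(t)=t\varphi(t),\qquad f_\mu(g)=\min\{f(g),f(g+2\mu)\},\qquad\omega_\lambda(t)=(\lambda-1/t)_+,
\]
\[
J(\mu,\lambda)=\lambda\varphi(0)-\E(\lambda|G|-1)_+-\int_0^\infty\bigl[\lambda-\omega_\lambda(g)-\omega_\lambda(g+2\mu)\bigr]_+f_\mu(g)\,dg,
\]
and
\begin{equation}\label{eq:curve}
\beta(\mu)=\max_{\lambda\ge0}J(\mu,\lambda),\qquad\eps_*(\rho)=\E\,\beta\Bigl(\frac{\rho|S|}{\sqrt{1-\rho^2}}\Bigr)\quad(0<\rho<1).
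\end{equation}
Appendix~\ref{app:pop} explains this formula. Suppose that a direction with correlation $\rho$ to the signal is known. Then $\eps_*(\rho)$ is the least fraction of observations that must be changed to erase the rest of the signal from all first moments conditional on that direction and on the observation.

\begin{lemma}[The threshold]\label{lem:curve}
The function $\eps_*$ is positive, continuous and non-decreasing. Its limit at $1$ is $\eps_*(1):=\P[|G|>\sqrt{2\log2}]=0.239\ldots$, and as $\rho\to0$,
\[
\eps_*(\rho)=(\kappa+o(1))\frac{\rho}{\sqrt{2\log(1/\rho)}},\qquad\kappa=\E|S|\,\E|G^2-1|=\frac4{\pi\sqrt e}.
\]
\end{lemma}

The endpoint $0.239\ldots$ is the breakdown point of $\ell_1$ regression, found by \citet{DMT07} and extended to sparse vectors by \citet{KP19}.

\section{Conditional Moment Pursuit}
The first step of HWF evaluates a gradient at a multiple of a coordinate vector $\bu$. That gradient has the form $\frac1m\sum_jw(\A_j^T\bu,Y_j)\A_j$ for a cubic polynomial $w$. We keep this form, use bounded weights, and remove the component along $\bu$:
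\[
\bz_w(\bu)=\frac1m\sum_{j=1}^mw(\A_j^T\bu,Y_j)\,\mathbf P_{\bu}\A_j .
\]
Near the threshold, this vector has only a small correlation with the missing part of the signal. We therefore rotate $\bu$ towards it and repeat a bounded number of times. The weights range over a finite set $\W$ of Lipschitz functions, constructed in Appendix~\ref{app:main} from the dual of the adversary's problem. Candidates are compared through
\[
\Res(\x)=\operatorname*{median}_{j\in[m]}\bigl||\A_j^T\x|-Y_j\bigr| .
\]

\begin{algo}\label{alg}
The input consists of the data, the sparsity $k$, a number of iterations $\bar t$, and a list $\UU_0$ of $k$-sparse unit vectors, by default $\{\be_1,\dots,\be_n\}$. The parameters are $\W$, an integer $N\ge2$, and $\alpha>0$. Put $R_t=20(1-\alpha^2/8)^t$.
\begin{enumerate}
\item Compute $\hat\theta=\Res(\mathbf 0)$ and divide all observations by $\hat\theta$.
\item For $l=1,\dots,N$, form $\UU_l$ by adding to $\UU_{l-1}$ all vectors
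\[
\cos(i\pi/N)\,\bu+\sin(i\pi/N)\,\bd,\qquad\bu\in\UU_{l-1},\ w\in\W,\ i\in[N].
\]
Here $\bd$ is the normalization of $\mathbf P_{\bu}\HT_s\bz_w(\bu)$ and $s=N(k+\|\bu\|_0)$. Zero vectors are skipped.
\item For each $\bu\in\UU_N$, set $\tilde Y_j=\sgn(\A_j^T\bu)Y_j$ and $\X^0=\mathbf 0$. For $t<\bar t$, compute
\[
\X^{t+1}=\HT_{Nk}\Bigl(\X^t-\frac{\alpha R_t}m\sum_{j=1}^m\sgn(\A_j^T\X^t-\tilde Y_j)\A_j\Bigr).
\]
\item Among all iterates of Step 3, let $\X$ minimize $\Res$. Return $\hat\X=\hat\theta\X$.
\end{enumerate}
\end{algo}

The idea of improving an estimate through moments conditioned on it is used by \citet{DIKZ25} for multi-index models with label noise. Step~3 combines the geometric step sizes of \citet{G77} with thresholding above the true sparsity, as in \citet{JTK14}. The new ingredients are the choice of weights that attain $\eps_*$ and an analysis whose constants do not deteriorate as $\rho\to0$.

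\section{Direction recovery}
Fix $\delta\in(0,1)$ and $\rho\in(0,1]$, and put $\alpha=\delta/4$ and $\sigma_0=\delta/20$. Given a constant $c>0$, call an instance of \eqref{eq:model} \emph{admissible} if $\x^*\ne\mathbf0$ is $k$-sparse and
\begin{equation}\label{eq:adm}
\eps\le(1-\delta)\eps_*(\rho),\qquad\bar\xi\le c\,\eps_*(\rho)\|\x^*\| .
\end{equation}
The next lemma takes the place of support recovery.

\begin{lemma}[Direction recovery]\label{lem:dir}
There are $\W,N,C,c$, depending only on $\delta$, with the following property. If $m\ge Ck\rho^{-2}\log(en/k)$, then there is an event $\mathcal E$ of probability at least $1-e^{-c\rho^2m}$, determined by the measurement vectors, on which the following holds for every admissible instance and every list $\UU_0$. If $|\bu^T\xb|\ge\rho$ for some $\bu\in\UU_0$, then $(\bu^T\xb)^2\ge1-\sigma_0^2$ for some $\bu\in\UU_N$.
\end{lemma}

The proof is in Appendix~\ref{app:main}. Since the event does not depend on $\UU_0$, this list may be computed from the same data.

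\section{Parameter estimation}
A good direction determines most of the missing signs, and the remaining task is robust linear regression. The following lemma is also proved in Appendix~\ref{app:main}.

\begin{lemma}[Selection and refinement]\label{lem:ref}
The constants and the event in Lemma~\ref{lem:dir} can be chosen so that, on $\mathcal E$, every admissible instance also satisfies:
\begin{enumerate}
\item[(i)] For every $Nk$-sparse $\x$,
$\frac1{10}\dist(\x,\x^*)-50\bar\xi\le\Res(\x)\le2\dist(\x,\x^*)+50\bar\xi$.
Moreover, $\|\x^*\|/\hat\theta\in[\frac13,20]$.
\item[(ii)] In the units fixed by Step 1, if $\bu\in\UU_N$ and $(\bu^T\xb)^2\ge1-\sigma_0^2$, then the corresponding iterates satisfy $\min_{t\le\bar t}\dist(\X^t,\x^*)\le\max\{R_{\bar t},8\bar\xi/\alpha\}$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there are parameters of Algorithm~\ref{alg} and constants $C,c>0$, depending only on $\delta$, such that the following holds. Let $\rho\in(0,1]$ and
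\[
m\ge Ck\rho^{-2}\log(en/k).
\]
With probability at least $1-e^{-c\rho^2m}$, simultaneously for all $k$-sparse $\x^*$ with $x^*_{max}\ge\rho$, all observations satisfying \eqref{eq:model} and \eqref{eq:adm}, and all $\bar t\ge1$,
\[
\dist(\hat\X,\x^*)\le C\Bigl(1-\frac{\delta^2}{128}\Bigr)^{\bar t}\|\x^*\|+C\bar\xi .
\]
For a general list $\UU_0$, the same holds with the condition $x^*_{max}\ge\rho$ replaced by $\max_{\bu\in\UU_0}|\bu^T\xb|\ge\rho$. The algorithm uses at most $C|\UU_0|mn\bar t$ operations.
\end{theorem}

\begin{proof}
Work on $\mathcal E$, in the units fixed by Step 1. By Lemmas~\ref{lem:dir} and~\ref{lem:ref}(ii), some iterate has error at most $\max\{R_{\bar t},8\bar\xi/\alpha\}$. By Lemma~\ref{lem:ref}(i), the selected iterate has error at most $20$ times this quantity plus $1000\bar\xi$. Multiplying by $\hat\theta\le3\|\x^*\|$ gives the error bound. Finally, $|\UU_N|\le(1+N|\W|)^N|\UU_0|$, and each vector or residual costs $\O(mn)$ operations.
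\end{proof}

When $\bar\xi=0$, the error tends to zero despite the outliers. The algorithm needs an upper bound on $k$ and the margin $\delta$. It does not need $\rho$, $\eps$, $\bar\xi$ or $\|\x^*\|$.

\begin{remark}[Running time]
Under the hypotheses of \citet[Theorem~2]{WR21}, their Lemma~1 finds an index $i$ with $|\bar x_i|\ge x^*_{max}/2$, with probability $1-\O(n^{-10})$ and in time $\O(mn)$. Taking $\UU_0=\{\be_i\}$ then gives their running time as well. With outliers we try all $n$ coordinates, which costs a factor $n$.
\end{remark}

Theorem~\ref{thm:main} uses only the largest entry. If several entries are large, the adversary has to hide all of them. To measure this, define for $0<\gamma\le1$
\[
\Psi=\max_{s\in[k]}\frac s{\rho_s^4},\qquad\Phi(\gamma)=\min\Bigl\{\frac{pq}{\rho_p^2\rho_q^2}:\ p,q\in[k],\ \rho_p\rho_q\ge\gamma\Bigr\}.
\]
Since $s/\rho_s^2$ is non-decreasing and at most $k$, we have $k\le\Psi\le k^2$ and $\Phi\le k^2$.

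\begin{theorem}\label{thm:profile}
There are an absolute constant $C$ and a polynomial-time algorithm, given the data, $k$ and $\bar t$, with the following property. Fix a non-zero $k$-sparse $\x^*$ and $\eps\in(0,1)$ with $\gamma:=C\eps\log(e/\eps)\le1$. If
\[
m\ge C\bigl(\Psi+\Phi(\gamma)\bigr)\log(en),
\]
then with probability at least $1-n^{-10}$, for all observations satisfying \eqref{eq:model} with $\bar\xi\le\eps\|\x^*\|$, the output satisfies
$\dist(\hat\X,\x^*)\le C(1-\frac1{512})^{\bar t}\|\x^*\|+C\bar\xi$.
\end{theorem}

The proof, in Appendix~\ref{app:profile}, builds $\UU_0$ by truncated power iterations \citep{YZ13,CLY23} with growing sparsity. The quantity $\Psi$, and the idea of growing the support according to the profile, appear in the work of \citet{XWE25} on sparse PCA without outliers. Our contribution here is the term $\Phi$, which is the cost of corruption.

To compare with \eqref{eq:gesp}, note that $s/\rho_s^4\le p^2\rho_p^{-4}$ for $s\le p$ and $s/\rho_s^4\le k\rho_p^{-2}$ for $s\ge p$. Also $\Phi(\gamma)\le\Psi$ when $\gamma\le\rho_1^2$. In that range Theorem~\ref{thm:profile} never needs more samples than \eqref{eq:gesp}, up to a constant. If the sorted entries are proportional to $i^{-1/4}$, then $\rho_s^4\asymp s/k$, so $\Psi\asymp k$ and $\Phi(\gamma)\asymp k+\gamma^2k^2$. This is the example from the introduction.

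\section{Optimality}
We use the statistical query model of \citet{FGRVX17}. An algorithm submits functions $\psi(\A,Y)\in[0,1]$. If $p=\E\psi$, the oracle $\mathrm{VSTAT}(M)$ may return any number within $\max\{1/M,\sqrt{p(1-p)/M}\}$ of $p$. The parameter $M\ge1$ plays the role of the sample size. The model describes methods that, like those above, read the data through averages and medians.

An \emph{$(\eps,\bar\xi)$-law} for $\x^*$ is a law of $(\A,Y)$ such that $\A\sim\mathcal N(0,\mathbf I_n)$ and $Y=|\A^T\x^*|+\xi$ outside an event of probability at most $\eps$, where $\E|\xi|\le\bar\xi$. This is the population version of \eqref{eq:model}. An algorithm \emph{recovers} a set of signals to a given accuracy if it does so with probability at least $1/2$ for every signal in the set, every such law, and every valid oracle.

\begin{theorem}\label{thm:lower}
For every $a\ge1$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$, $k\le\sqrt n$ and $\bar\xi=n^{-a}$. Consider algorithms making at most $n^a$ queries to $\mathrm{VSTAT}(M)$.
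\begin{enumerate}
\item[(a)] Let $k^{-1/2}\le\rho<1$, $\eps\ge\eps_*(\rho)$ and $M\le ck^2/\log^2n$. No such algorithm recovers the $k$-sparse unit vectors with $x^*_{max}=\rho$ to accuracy $\frac12\sqrt{1-\rho^2}$.
\item[(b)] Let $\x^*$ be any $k$-sparse unit vector and $\eps\in(0,1)$. Suppose that
\[
M\le\frac{c\,\Phi(c\eps/\log^{5/2}n)}{\log^2n},\qquad\text{or that}\qquad\Psi>16k\ \text{ and }\ M\le\frac{c\,\Psi}{\log^2n}.
\]
No such algorithm recovers the signed permutations of $\x^*$ to accuracy $2/5$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By part (a), the threshold in Theorem~\ref{thm:main} cannot be raised within this model once $\rho^2\gg(\log n)^3/k$, even if the location of the large entry is known. By part (b), Theorem~\ref{thm:profile} is optimal within this model whenever $\Psi+\Phi$ is much larger than $k$, up to logarithmic factors in $m$ and $\eps$.

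The proof uses the conditional Hermite coefficients of \citet{DPLB24} and the idea of spending the corruption budget on cancelling moments \citep{DKS17}. Quadratic barriers for flat signals in related noisy and corrupted models were obtained by \citet{BB20} through reductions.

\section{Conclusion}
The sample size $k(x^*_{max})^{-2}\log n$ survives adversarial corruption up to the fraction $\eps_*(x^*_{max})$. For statistical query algorithms it survives no further. Our lower bounds concern that model only, and they use an inverse polynomial amount of dense noise, which Theorem~\ref{thm:main} tolerates. The weights in Algorithm~\ref{alg} are discretized by compactness, so the dependence on $\delta$ is not explicit and we make no claim about practical performance. Complex measurements, and nearly linear running time up to the threshold, are left open.

\appendix
\section{Understanding the Threshold}\label{app:pop}
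Write $\xb=\rho\bu+\sigma\bv$ with $\bu,\bv$ orthonormal, and let $S=\A^T\bu$ and $G=\A^T\bv$. Given $S$, the clean observation is a fixed multiple of
\[
B=|\mu+G|,\qquad\mu=\rho S/\sigma .
\]
The symmetry $(\mu,G)\mapsto(-\mu,-G)$ lets us assume $\mu\ge0$. The next lemma gives an optimal weight and an optimal adversary for this scalar problem.

\begin{lemma}\label{lem:dual}
Let $\mu\ge0$.
\begin{enumerate}
\item[(i)] There are $L\in[0,2]$ and $w:\R\to[-L,L]$ with $\E\min\{w(B)G,\,1-L|G|\}=\beta(\mu)$.
\item[(ii)] There is a random variable $Y$ with $\P[Y\ne B]\le\beta(\mu)$ and $\E[G\mid Y]=0$.
\item[(iii)] For every $L\ge0$ and measurable $w:\R\to[-L,L]$, the expectation in (i) is at most $\beta(\mu)$.
\end{enumerate}
The objects in (i) and (ii) depend measurably on $\mu$.
\end{lemma}

\begin{proof}
The function $J$ is continuous and $J(\mu,0)=0$. Since $\E|G|=2\varphi(0)$, we have $J\le1-\lambda\varphi(0)$. The maximum defining $\beta$ is therefore attained in $[0,\sqrt{2\pi}]$, and $\beta$ is continuous. Let $\lambda$ be the smallest maximizer, which is a Borel function of $\mu$. Put $L=\lambda/2$, $\omega=\omega_\lambda$ and $g'=g+2\mu$.

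(i) Note that $\min\{L,1/t-L\}=L-\omega(t)\in[-L,L]$. For $b\le\mu$, set $w(b)=-L$. On $\{B\le\mu\}$ we have $G\le0$, so the minimum in (i) equals $|G|(L-\omega(|G|))$.

A value $b=g+\mu$ with $g>0$ arises from $G=g$ and from $G=-g'$. Its contribution to the expectation has density
\[
f(g)\min\{w(b),L-\omega(g)\}+f(g')\min\{-w(b),L-\omega(g')\}.
\]
Take $w(b)=L-\omega(g)$ if $f(g)\ge f(g')$, and $w(b)=\omega(g')-L$ otherwise. The density becomes
\[
f(g)(L-\omega(g))+f(g')(L-\omega(g'))-f_\mu(g)[\lambda-\omega(g)-\omega(g')]_+ .
\]
Since $\E[|G|(L-\omega(|G|))]=\lambda\varphi(0)-\E(\lambda|G|-1)_+$, the total is $J(\mu,\lambda)$.

(ii) For $\mu=0$ take $Y=B$. Let $\mu>0$, and for the moment let $\lambda>0$ be arbitrary. Put
\[
I=\{g>0:\lambda>\omega(g)+\omega(g')\}=\{g>0:1/g+1/g'>\lambda\}.
\]
For $g\in I$, call a draw \emph{paired} with probability $f_\mu(g)/f(g)$ if $G=g$, and with probability $f_\mu(g)/f(g')$ if $G=-g'$. Then $\E[G\one_{\rm paired}\mid B]=0$. Call any other draw \emph{moved} if $|G|>1/\lambda$, and \emph{kept} otherwise. Let $E_{\rm p},E_{\rm m},E_{\rm k}$ be the integrals of $|G|$ over these three events. They sum to $2\varphi(0)$, and $E_{\rm p}=2\int_If_\mu$.

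The integrands in $J$ are Lipschitz in $\lambda$ and, for each $\lambda$, differentiable outside finitely many values of the integration variable. With $\iota(t)=\one\{t>1/\lambda\}$, differentiation gives
\begin{align*}
\partial_\lambda J&=\varphi(0)-\E[|G|\iota(|G|)]-\int_If_\mu(g)\bigl[1-\iota(g)-\iota(g')\bigr]dg=\tfrac12(E_{\rm k}-E_{\rm m}),\\
J-\lambda\partial_\lambda J&=\P[|G|>1/\lambda]-\int_If_\mu(g)\Bigl[\frac{\iota(g)}g+\frac{\iota(g')}{g'}\Bigr]dg=\P[\text{moved}].
\end{align*}
As $\lambda\to0$, the derivative tends to $\varphi(0)-\int_0^\infty f_\mu\ge\varphi(0)-\varphi(2\mu)>0$. Hence $\beta(\mu)>0$ and the maximizer is positive. At the maximizer, $E_{\rm m}=E_{\rm k}$ and $\P[\text{moved}]=\beta(\mu)$.

We also have $\E[G\one_{\rm moved}]=-\E[G\one_{\rm kept}]$. It follows that
\[
\E[G_+\one_{\rm moved}]=\E[G_-\one_{\rm kept}],\qquad\E[G_-\one_{\rm moved}]=\E[G_+\one_{\rm kept}].
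\]
Set $Y=B$ unless the draw is moved. For a moved draw with $G>0$, sample $Y$ independently from the probability measure proportional to $\E[G_-\one_{\rm kept};B\in\cdot\,]$. For a moved draw with $G<0$, use $G_+$ in place of $G_-$. For every bounded $w$, the moved and kept contributions to $\E[w(Y)G]$ cancel, and the paired contribution is zero.

(iii) With $Y$ from (ii), take expectations in $\min\{w(B)G,1-L|G|\}\le w(Y)G+\one\{Y\ne B\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
Positivity and continuity follow from those of $\beta$. Since $f$ is unimodal on $(0,\infty)$, the value $f_\mu(g)$ is the minimum of $f$ on $[g,g+2\mu]$. Both factors in the integral defining $J$ thus decrease with $\mu$, and $J$ increases to $\lambda\varphi(0)-\E(\lambda|G|-1)_+$. This limit is maximized when $2\varphi(1/\lambda)=\varphi(0)$, with value $\P[|G|>\sqrt{2\log2}]$. This proves monotonicity and the limit at $1$.

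For the asymptotics, extend $f(t)=t\varphi(t)$ to $\R$. Let $\kappa_0=\int_\R|f'|=\E|G^2-1|$ and $\Delta(b)=f(b-\mu)-f(b+\mu)$. Then $\E[w(B)G]=\int_0^\infty w\Delta$. Since $\Delta$ is even, $\int_0^\infty|\Delta|\le\kappa_0\mu$. Splitting the expectation in Lemma~\ref{lem:dual}(i) at $B=T>\mu$ gives
\[
\beta(\mu)\le L\bigl(\kappa_0\mu-(T-\mu)\P[B>T]\bigr)+\P[B>T].
\]
Let $\tau=\sqrt{2\log(1/\mu)}$. For fixed $t>0$ and $T=t\tau$, we have $(T-\mu)\P[B>T]=\mu^{t^2+o(1)}$ as $\mu\to0$. The bracket therefore vanishes for some $T=(1+o(1))\tau$, which gives $\beta(\mu)\le(\kappa_0+o(1))\mu/\tau$.

For the lower bound, fix $R$ and apply Lemma~\ref{lem:dual}(iii) with $L=1/\tau$ and $w=L\sgn(\Delta)\one_{[0,R]}$. Once $\tau\ge2(R+\mu)$,
\[
\tau\beta(\mu)\ge\int_0^R|\Delta|-\E(|G|-\tau)_+=\Bigl(2\int_0^R|f'|+o(1)\Bigr)\mu,
\]
where we used $\E(|G|-\tau)_+\le2\varphi(\tau)/\tau^2$. Letting $R\to\infty$ shows that $\beta(\mu)\sim\kappa_0\mu/\tau$.

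Finally, substitute $\mu=\rho|S|/\sqrt{1-\rho^2}$. On $1/\log(1/\rho)\le|S|\le\log(1/\rho)$, we have $\log(1/\mu)\sim\log(1/\rho)$ uniformly. Smaller and larger values of $|S|$ contribute $o(\rho/\sqrt{\log(1/\rho)})$, by monotonicity and by the Gaussian tail respectively.
\end{proof}

\section{Proof of Lemmas \ref{lem:dir} and \ref{lem:ref}}\label{app:main}
We use the following standard consequence of Bernstein's inequality and of chaining with mixed tails \citep[Theorem~3.5]{D15}. The entropy integrals bound the two chaining functionals by $\O(\sqrt{D/m})$ and $\O(D/m)$.

\begin{theorem}\label{thm:chain}
Let $\mathcal F$ be a separable class of functions with sub-exponential norms $\|F(\A_1)\|_{\psi_1}\le\Lambda$. Suppose that for each $0<t\le1$ it has a $t\Lambda$-net in this norm of size at most $(e/t)^D$, where $D\ge1$. There are absolute constants $C_0,c_0>0$ such that, if $0<\eta<1$ and $m\ge C_0D/\eta^2$, then with probability at least $1-e^{-c_0\eta^2m}$,
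\[
\sup_{F\in\mathcal F}\Bigl|\frac1m\sum_jF(\A_j)-\E F(\A_1)\Bigr|\le\Lambda\eta .
\]
\end{theorem}

\paragraph{The event $\mathcal E$.}
In this appendix, \emph{sparse} means $(N+1)^Nk$-sparse. Each round of Step~2 multiplies $k+\|\bu\|_0$ by at most $N+1$, so all test vectors used below are sparse.

Suppose that $F:\R^3\to\R$ satisfies $|F(0)|\le\Lambda$ and $|F(p)-F(p')|\le\Lambda(1+\|p\|+\|p'\|)\|p-p'\|$. A product of sub-Gaussian variables is sub-exponential. Hence $(\bu,\x,\bh)\mapsto F(\A^T\bu,\A^T\x,\A^T\bh)$ is $\O(\Lambda)$-Lipschitz into $\psi_1$ on vectors of norm at most $20$. The usual net of sparse vectors allows $D=\O_N(k\log(en/k))$ in Theorem~\ref{thm:chain}. Thus
\begin{equation}\label{eq:unif}
\Bigl|\frac1m\sum_jF(\A_j^T\bu,\A_j^T\x,\A_j^T\bh)-\E F(\A^T\bu,\A^T\x,\A^T\bh)\Bigr|\le\eta
\end{equation}
holds for all sparse $\bu,\x,\bh$ of norm at most $20$, with the required probability. Here $\eta/\rho$ is a constant that can be made as small as needed by enlarging $C$.

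We let $\mathcal E$ be the event that \eqref{eq:unif} holds for the finitely many functions $F$ used below. Their number and their constants $\Lambda$ depend only on $\delta$. We choose $\W$ first, then $N$, and then $\eta/\rho$, $C$ and $c$.

Taking $F=(|g|-\tau)_+$ gives a bound that we use for four values of $\tau\ge0$. For arbitrary weights $0\le b_j\le\bar b$ and sparse $\bh$ with $\|\bh\|\le1$,
\begin{equation}\label{eq:weights}
\frac1m\sum_jb_j|\A_j^T\bh|\le\frac\tau m\sum_jb_j+\bar b\bigl(\E(|G|-\tau)_++\eta\bigr).
\end{equation}
In particular, $\frac1m\sum_j|\A_j^T\bh|\le1$.

\paragraph{Proof of Lemma~\ref{lem:ref}(i).}
The closed sets $\{|g|\le1/10\}$ and $\{|g|\ge2\}$ each have Gaussian measure less than $0.08$. Apply \eqref{eq:unif} to Lipschitz majorants of their indicators. For every sparse unit $\bh$, each set then contains $\A_j^T\bh$ for at most $m/10$ indices.

Outside at most $(0.24+0.02)m$ indices, we have $j\notin\CC$ and $|\xi_j|\le50\bar\xi$. For such $j$, the residual of $\x$ is within $50\bar\xi$ of
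\[
\bigl||\A_j^T\x|-|\A_j^T\x^*|\bigr|=\min_\pm|\A_j^T(\x\pm\x^*)| .
\]
Each of the two claimed bounds therefore holds for at least $0.54m$ residuals, and hence for their median. Taking $\x=\mathbf0$ and $c\le10^{-3}$ gives the bound on $\hat\theta$. \qed

\medskip
From now on we use the units of Step 1. Thus $r:=\|\x^*\|\in[\frac13,20]$ and $\bar\xi\le20c\,\eps_*(\rho)$. For a vector $\bu$ in one of the lists, choose the sign of $\x^*$ so that
\[
\xb=\varrho\bu+\sigma\bv,\qquad\varrho\ge0,\quad\sigma=\sqrt{1-\varrho^2}.
\]
When $\sigma>0$, the unit vector $\bv$ is orthogonal to $\bu$ and $(k+\|\bu\|_0)$-sparse. Put $S_j=\A_j^T\bu$, $G_j=\A_j^T\bv$ and $B_j=|\A_j^T\x^*|$.

\paragraph{Proof of Lemma~\ref{lem:dir}.}
We construct $\W$ and $\gamma_0>0$, depending only on $\delta$, with the following property. Whenever $\bu\in\UU_{N-1}$ has $\varrho\ge\rho$ and $\sigma\ge\sigma_0$, some $\bz=\bz_w(\bu)$ with $w\in\W$ satisfies
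\begin{equation}\label{eq:goal}
\bv^T\bz\ge2\gamma_0\|\HT_s\bz\|>0,\qquad s=N(k+\|\bu\|_0).
\end{equation}
Since $\bz\perp\bu$, the norm $\|\HT_s\bz\|$ is at most the supremum of $\bh^T\bz$ over sparse $\bh\perp\bu$ with $\|\bh\|\le1$. We split the argument at a constant $\varrho_0\le1/2$.

\emph{Small correlation: $\rho\le\varrho\le\varrho_0$.}
For each $r$, approximate $\sgn(t)\sgn(y-r)$ in $L^2$ of the law of $(S,r|G|)$ by a compactly supported Lipschitz function $w(t,y)$ with values in $[-1,1]$. A good enough approximation satisfies
\[
\E[w(S,r|G|)\,S(G^2-1)]>(1-\delta/8)\kappa .
\]
The left side is continuous in $r$, so a finite set $\W_0$ serves all $r\in[\frac13,20]$. For such a function, put
\[
\Gamma=\E[w(S,r|\varrho S+\sigma G|)G]=\iint w(t,r|y|)\,\frac{\varphi(t)}\sigma f\Bigl(\frac{y-\varrho t}\sigma\Bigr)dt\,dy .
\]
At $\varrho=0$ the kernel is odd in $y$, and its derivative in $\varrho$ is $t(y^2-1)\varphi(t)\varphi(y)$. Its second derivative has bounded $L^1$ norm for $\varrho\le1/2$. Since $\kappa<1$, for small $\varrho_0$ we obtain
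\begin{equation}\label{eq:Gamma}
(1-\delta/4)\kappa\varrho\le\Gamma\le\varrho .
\end{equation}

Let $\bz^\circ$ be $\bz$ computed with $B_j$ in place of $Y_j$. By \eqref{eq:unif}, $|\bh^T\bz^\circ-\Gamma\bh^T\bv|\le\eta$ for all sparse $\bh\perp\bu$ with $\|\bh\|\le1$. Set $\tau=\sqrt{2\log(1/\rho)}$. Below, $o(\cdot)$ refers to $\varrho_0\to0$ with $\W_0$ fixed. We have $\E(|G|-\tau)_+=o(\rho)$, and Lemma~\ref{lem:curve} gives $\tau\eps_*(\rho)=(\kappa+o(1))\rho$. The difference $\bh^T(\bz-\bz^\circ)$ has three parts, which we bound in absolute value.
\begin{itemize}
\item The terms $w(S_j,Y_j)\A_j^T\bh$ with $j\in\CC$ contribute at most $(1-\delta)\kappa\rho+o(\rho)+\eta$, by \eqref{eq:weights}.
\item The deleted terms $w(S_j,B_j)\A_j^T\bh$ with $j\in\CC$ obey the same bound. For $\bh=\bv$ they contribute only $\O(\eps)=o(\rho)$. Indeed, $|G_j|\le2(3B_j+|S_j|)$ and $w$ has compact support, so $w(S_j,B_j)G_j$ is bounded.
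\item The noise changes the remaining weights by at most $\min\{2,\operatorname{Lip}(w)|\xi_j|\}$. By \eqref{eq:weights}, it contributes at most $\tau\operatorname{Lip}(w)\bar\xi+o(\rho)+2\eta$, and $\tau\bar\xi=\O(c\rho)$.
\end{itemize}
Fix $\varrho_0$ small enough. For sufficiently small $\eta/\rho$ and $c$, these bounds give
\[
|\bv^T\bz-\Gamma|\le(1-\delta/2)\kappa\rho,\qquad|\bh^T\bz-\Gamma\bh^T\bv|\le2\rho .
\]
By \eqref{eq:Gamma}, $\bv^T\bz\ge\delta\kappa\varrho/4$ and $\|\HT_s\bz\|\le3\varrho$. Thus \eqref{eq:goal} holds if $\gamma_0\le\delta\kappa/24$.

\emph{Larger correlation: $\varrho\ge\max\{\rho,\varrho_0\}$ and $\sigma\ge\sigma_0$.}
For a compactly supported Lipschitz function $w:\R^2\to[-2,2]$, define
\[
F_w(t,y,g)=\min\Bigl\{w(t,y)g,\ 1-|g|\sup_{y'}|w(t,y')|\Bigr\},\qquad V_w(\varrho,r)=\E F_w(S,r|\varrho S+\sigma G|,G).
\]
Fix $(\varrho,r)$ and apply Lemma~\ref{lem:dual}(i) conditionally on $S$. This gives measurable functions with $|w(t,y)|\le L(t)\le2$ and
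\[
\E\min\{w(S,r|\varrho S+\sigma G|)G,\ 1-L(S)|G|\}=\eps_*(\varrho).
\]
Approximate both in $L^2$ by compactly supported Lipschitz functions. Clip the approximation of $L$ to $[0,2]$, and then clip that of $w$ to $[-L,L]$. The expectation converges along these approximations, so we obtain $w$ with
\[
V_w(\varrho,r)>(1-\delta/2)\eps_*(\varrho).
\]
Both sides are continuous in $(\varrho,r)$. A finite set $\W_1$ therefore serves all of $[\varrho_0,\sqrt{1-\sigma_0^2}]\times[\frac13,20]$. Put $\W=\W_0\cup\W_1$. All these functions can be taken piecewise linear.

For every $j$, whether corrupted or not,
\[
w(S_j,Y_j)G_j\ge F_w(S_j,B_j,G_j)-\one\{j\in\CC\}-\min\{4,\operatorname{Lip}(w)|\xi_j|\}\,|G_j| .
\]
Average over $j$, and use \eqref{eq:unif}, \eqref{eq:weights} and $\eps\le(1-\delta)\eps_*(\varrho)$. This gives
\[
\bv^T\bz\ge\tfrac\delta2\eps_*(\varrho_0)-\tau\operatorname{Lip}(w)\bar\xi-4\E(|G|-\tau)_+-5\eta\ge\tfrac\delta4\eps_*(\varrho_0),
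\]
where $\tau$ is now a large constant and $c,\eta$ are small. Also $\|\HT_s\bz\|\le2$, because $|w|\le2$. Thus \eqref{eq:goal} holds if $\gamma_0\le\delta\eps_*(\varrho_0)/16$.

\emph{Iteration.}
Take $N\ge4/(\sigma_0\gamma_0)^2$. The entries discarded by $\HT_s$ have size at most $\|\HT_s\bz\|/\sqrt s$, and $\|\bv\|_1\le\sqrt{s/N}$. Hence \eqref{eq:goal} implies $\bv^T\HT_s\bz\ge\gamma_0\|\HT_s\bz\|$. The projection $\mathbf P_{\bu}$ preserves this inner product and does not increase the norm, so $\bv^T\bd\ge\gamma_0$.

The projection of $\xb$ on the span of $\bu$ and $\bd$ thus has squared norm at least $\varrho^2+\sigma_0^2\gamma_0^2$. One of the lines generated in Step~2 is within angle $\pi/(2N)$ of it. The corresponding vector has squared correlation at least
\[
\varrho^2+\sigma_0^2\gamma_0^2-\frac{\pi^2}{4N^2}\ge\varrho^2+\frac2N .
\]
This gain cannot occur $N$ times, so some vector in $\UU_N$ has $\sigma<\sigma_0$. \qed

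\paragraph{Proof of Lemma~\ref{lem:ref}(ii).}
Let $\CC'=\CC\cup\{j:\sgn(S_j)B_j\ne\A_j^T\x^*\}$. The second set is empty if $\sigma=0$. Otherwise its elements satisfy $|S_j|\le2\sigma_0|G_j|$. This closed condition has probability $\frac2\pi\arctan(2\sigma_0)<2\sigma_0$. Applying \eqref{eq:unif} to a Lipschitz majorant gives
\[
|\CC'|/m\le\eps+2\sigma_0\le(1-\delta/2)\eps_*(1).
\]
For $j\notin\CC'$ we have $|\tilde Y_j-\A_j^T\x^*|\le|\xi_j|$.

Let $\bh=\X^t-\x^*$, and let $\mathbf g$ be the subgradient of $\x\mapsto\frac1m\sum_j|\A_j^T\x-\tilde Y_j|$ used in Step~3. For $\tau=\sqrt{2\log2}$, we have $\E|G|-2\E(|G|-\tau)_+=2\tau\eps_*(1)$ and $\tau\eps_*(1)>0.28$. Convexity, \eqref{eq:unif} and \eqref{eq:weights} give
\[
\mathbf g^T\bh\ge\frac1m\sum_j|\A_j^T\bh|-\frac2m\sum_{j\in\CC'}|\A_j^T\bh|-2\bar\xi\ge(0.28\,\delta-3\eta)\|\bh\|-2\bar\xi\ge\alpha\|\bh\|-2\bar\xi .
\]

Let $\mathcal S$ be the support of $\x^*$ and $I$ the set of indices kept in forming $\X^{t+1}$. Let $\Omega$ be the union of $I$, $\mathcal S$ and the support of $\X^t$, and put $\by=\X^t-\alpha R_t\mathbf g_\Omega$. Then $\|\mathbf g_\Omega\|\le1$ and $\X^{t+1}=\by_I$. Suppose that $\|\bh\|\le R_t$ and $R_t\ge8\bar\xi/\alpha$. Then
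\[
\|\by-\x^*\|^2\le\|\bh\|^2-2\alpha^2R_t\|\bh\|+4\alpha R_t\bar\xi+\alpha^2R_t^2\le(1-\alpha^2/2)R_t^2,
\]
because the middle expression is convex in $\|\bh\|\in[0,R_t]$.

If any entry is discarded, then $|I\setminus\mathcal S|\ge(N-1)k$. Each discarded entry therefore has size at most $\|\by-\x^*\|/\sqrt{(N-1)k}$. Since $\X^{t+1}-\x^*=(\by-\x^*)_{I\cup\mathcal S}-\by_{\mathcal S\setminus I}$, we get
\[
\|\X^{t+1}-\x^*\|\le\bigl(1+(N-1)^{-1/2}\bigr)(1-\alpha^2/4)R_t\le R_{t+1},
\]
provided $N\ge1+64/\alpha^4$. As $\|\X^0-\x^*\|\le R_0$, induction applies until $t=\bar t$ or $R_t<8\bar\xi/\alpha$. \qed

\section{Proof of Theorem \ref{thm:profile}}\label{app:profile}
\paragraph{The algorithm.}
Normalize the observations as in Step~1. With $w(y)=\min\{|y|,1\}$, form
\[
\mathbf M=\frac1m\sum_jw(Y_j)(\A_j\A_j^T-\mathbf I).
\]
For each $i\in[n]$ and $q\in[k]$, start from $s=q$ and the unit vector $\bu\propto\HT_q(\mathbf M\be_i)$. While $s<k$, replace $s$ by $\min\{2s,k\}$ and then $\bu$ by the normalization of $\HT_s(\mathbf M\bu)$. Discard any run that produces zero. Use the final vectors as $\UU_0$ in Algorithm~\ref{alg}, with $\delta=1/2$.

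For large $C$, the instance is admissible with $\rho=\delta=1/2$. The sample size condition of Theorem~\ref{thm:main} holds because $\Psi\ge k$. We may therefore work on $\mathcal E$, where $r\in[\frac13,20]$. It remains to show that some run ends with $|\bu^T\xb|\ge1/2$.

\paragraph{The error matrix.}
Write $\mathbf M=\Gamma_0\xb\xb^T+\mathbf E$, where $\Gamma_0=\E[w(r|G|)(G^2-1)]$. This is the covariance of two non-constant increasing functions of $|G|$. It is positive and continuous in $r$, and hence bounded below by an absolute constant.

Let $p\le q$ attain $\Phi(\gamma)$. For a matrix $\mathbf B$, put $Q_{\mathbf B}(\A)=\A^T\mathbf B\A-\operatorname{tr}\mathbf B$. Diagonalizing its symmetric part shows that $\|Q_{\mathbf B}\|_{\psi_1}=\O(\|\mathbf B\|_F)$. We use two kinds of classes with $\|\mathbf B\|_F\le1$, where $c_1$ is a small absolute constant:
\begin{itemize}
\item matrices with at most $pq$ non-zero entries, with $D=\O(pq\log(en))$ and $\eta=c_1\rho_p\rho_q$;
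\item for each $q\le s\le k$, matrices $\bh\bu^T$ with $\bh,\bu$ unit and $s$-sparse, with $D=\O(s\log(en))$ and $\eta=c_1\rho_s^2$.
\end{itemize}
Choose $\tau=\O(\log(e/\eps))$ so that $\E(|Q_{\mathbf B}|-\tau)_+\le\eps$. Apply Theorem~\ref{thm:chain} to $(|Q_{\mathbf B}|-\tau)_+$ and to $w(r|\A^T\xb|)Q_{\mathbf B}$. We include $r$ in the index set, which is allowed because $|w(r|g|)-w(r'|g|)|\le3|r-r'|$. With probability at least $1-n^{-10}$, the event $\mathcal E$ holds and all these deviations are at most the respective $\eta$.

The numbers $|w(Y_j)-w(B_j)|$ are at most $1$, and their mean is at most $\eps+\bar\xi\le21\eps$. As in \eqref{eq:weights}, each class therefore satisfies
\begin{equation}\label{eq:E}
|\langle\mathbf E,\mathbf B\rangle|\le2\eta+21\eps\tau+\eps\le3\eta .
\end{equation}
The last step uses $\eta\ge c_1\gamma$ and a large value of $C$.

\paragraph{A successful run.}
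Suppose that $\bz=\Gamma\xb+\by$, with $\Gamma\ne0$ and $\|\HT_s\by\|\le|\Gamma|\rho_s/4$. Since $\|\HT_s\cdot\|$ is a norm, the normalization $\bd$ of $\HT_s\bz$ satisfies
\begin{equation}\label{eq:thr}
|\bd^T\xb|\ge\frac{\|\HT_s\bz\|-\|\HT_s\by\|}{|\Gamma|}\ge\rho_s-\frac{2\|\HT_s\by\|}{|\Gamma|}\ge\frac{\rho_s}2 .
\end{equation}
Let $I$ be the support of $\HT_p\xb$. Applying \eqref{eq:E} to the first class gives
\[
\sum_{i\in I}\|\HT_q(\mathbf E\be_i)\|^2\le9c_1^2\rho_q^2\sum_{i\in I}\bar x_i^2 .
\]
For small $c_1$, some $i\in I$ therefore has $\|\HT_q(\mathbf E\be_i)\|\le\Gamma_0|\bar x_i|\rho_q/4$. By \eqref{eq:thr}, the run $(i,q)$ starts with correlation at least $\rho_q/2$.

Suppose that its $s$-sparse iterate $\bu$ has $|\bu^T\xb|\ge\rho_s/2$, and let $s'=\min\{2s,k\}$. Since $\rho_{s'}\le\sqrt2\rho_s$, applying \eqref{eq:E} to the second class gives
\[
\|\HT_{s'}(\mathbf E\bu)\|\le3c_1\rho_{s'}^2\le\Gamma_0|\bu^T\xb|\rho_{s'}/4 .
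\]
By \eqref{eq:thr}, the next iterate has correlation at least $\rho_{s'}/2$. The run thus ends with correlation at least $\rho_k/2=1/2$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Each hard family has the form $\x^*=\rho\bu+\sigma\bv$, with $\sigma=\sqrt{1-\rho^2}$. The part $\rho\bu$ is fixed and may be zero. The vector $\bv$ is a uniformly random signed permutation of a fixed $k$-sparse unit vector on the remaining $n'\ge n/2$ coordinates. Let $\ell=\lceil\log n\rceil$. Call two independent copies $\bv,\bv'$ \emph{typical} if their supports share fewer than $\ell$ indices. This fails with probability at most
\[
\binom k\ell(k/n')^\ell\le2^\ell/\ell!,
\]
which is smaller than every inverse power of $n$ for large $n$.

\paragraph{Reduction to pairwise correlations.}
We follow the argument of \citet{FGRVX17}. Suppose that the data law for $\bv$ has density $L_{\bv}$ with respect to a law $P_0$. Put $\chi(\bv,\bv')=\E_0[(L_{\bv}-1)(L_{\bv'}-1)]$. In all cases $M\le n$, and we claim that it suffices to prove
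\begin{equation}\label{eq:chi}
\chi(\bv,\bv)=\O(n^{2a}),\qquad\chi(\bv,\bv')\le\frac1{4M}\quad\text{for typical pairs}.
\end{equation}

Fix a query $\psi$, with means $p_0$ and $p_{\bv}$. If $p_0$ is not a valid answer for $\bv$, then $\Delta=|p_{\bv}-p_0|$ satisfies $\Delta\le M\Delta^2$ and $p_{\bv}(1-p_{\bv})\le M\Delta^2$. Hence
\[
0<\operatorname{Var}_0\psi\le p_0(1-p_0)\le2M\Delta^2 .
\]
Let $V$ be the set of such $\bv$ with a given sign of $p_{\bv}-p_0$, and suppose it is non-empty. Apply Cauchy--Schwarz to the average of $L_{\bv}-1$ over $V$. With \eqref{eq:chi}, this gives
\[
\frac1{2M}\le\E[\chi(\bv,\bv')\mid\bv,\bv'\in V]\le\frac1{4M}+\frac{\O(n^{2a})\,2^\ell/\ell!}{\P[V]^2}.
\]
Thus $\P[V]$ is smaller than every inverse power of $n$.

Let the oracle answer $p_0$ whenever this is valid. Fix the randomness of the algorithm, and take a union bound over the at most $n^a$ queries it makes when it always receives $p_0$. With probability $1-o(1)$ over $\bv$, its output is one fixed vector. An error at most $\sigma/2$ would force the normalized restriction $\bd$ of that vector to the $n'$ free coordinates to satisfy $(\bd^T\bv)^2\ge3/4$. Since $\E(\bd^T\bv)^2=1/n'$, this has probability $\O(1/n)$. The average success probability is $o(1)$, which proves the claim.

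\paragraph{The Hermite expansion.}
Define $\theta$ by $2(1-\theta)=n^{-2a}$. Let $S=\A^T\bu$ and $G=\theta\A^T\bv+\sqrt{1-\theta^2}\,G'$, where $G'$ is an independent standard Gaussian. Then $|\rho S+\sigma G|$ differs from $|\A^T\x^*|$ by at most $n^{-a}$ in mean.

Suppose that $Y$ is generated from $(S,G)$ by a fixed random rule. Let $Z$ consist of $Y$ and the coordinates of $\A$ on the support of $\rho\bu$. Under $P_0$, let $Z$ keep its law and let the free coordinates of $\A$ be independent of it. Let $h_d$ be the orthonormal Hermite polynomials and $\zeta_d=\E[h_d(G)\mid Z]$. By Jensen's inequality, $\E\zeta_d^2\le1$. Mehler's formula gives
\begin{equation}\label{eq:mehler}
L_{\bv}=\sum_{d\ge0}\theta^d\zeta_d\,h_d(\A^T\bv),\qquad\chi(\bv,\bv')=\sum_{d\ge1}\theta^{2d}\,\E[\zeta_d^2]\,(\bv^T\bv')^d .
\end{equation}
In particular $\chi(\bv,\bv)\le2n^{2a}$. If $|\bv^T\bv'|\le1/2$, then also
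\begin{equation}\label{eq:two}
\chi(\bv,\bv')\le\E[\zeta_1^2]\,|\bv^T\bv'|+2(\bv^T\bv')^2 .
\end{equation}

\paragraph{Proof of (a).}
Take $\bu=\be_1$, and let $\bv$ have $k-1$ entries of equal magnitude. Then $x^*_{max}=\rho$. Generate $Y/\sigma$ by Lemma~\ref{lem:dual}(ii), conditionally on $S$ and with $\mu=\rho S/\sigma$. The corruption probability is at most $\eps_*(\rho)$, and $\zeta_1=0$.

A typical pair has $|\bv^T\bv'|\le\ell/(k-1)$. This is at most $1/2$, because $1\le M\le ck^2/\log^2n$. Now \eqref{eq:two} gives \eqref{eq:chi} for small $c$.

\paragraph{Proof of (b), the term $\Psi$.}
If $\Psi>16k$, the maximum defining $\Psi$ is attained at some $s$ with $\rho:=\rho_s<1/2$. Take $\rho\bu=\HT_s\x^*$, permute the remaining entries, and use no corruption. Note that $\sigma/2>2/5$.

With $\mu=\rho S/\sigma$ and $B=|\mu+G|$, Bayes' rule gives $\zeta_1=B\tanh(\mu B)-\mu$. Hence $|\zeta_1|\le|\mu|(1+B^2)$ and $\E\zeta_1^2=\O(\rho^2)$. Also $\|\bv\|_\infty^2\le2\rho^2/s$. A typical pair therefore has $|\bv^T\bv'|\le2\ell\rho^2/s\le2\ell/\sqrt\Psi\le1/2$. By \eqref{eq:two}, $\chi=\O(\ell^2/\Psi)$, which gives \eqref{eq:chi}.

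\paragraph{Proof of (b), the term $\Phi$.}
Take $\rho=0$, so that $\bv$ is a signed permutation of $\x^*$. Put $\gamma=c\eps/\log^{5/2}n$ and $\tau^2=2/\Phi(\gamma)$. Call a pair of indices $(i,j)$ \emph{visible} if $|v_iv_j|\ge\tau$. We first show that
\begin{equation}\label{eq:vis}
\sum_{(i,j)\text{ visible}}v_i^2v_j^2\le\bar\gamma^2:=\gamma^2\log_2(2k).
\end{equation}
Order the entries by decreasing magnitude. For each power of two $p\le k$, let $q$ be the largest index with $(p,q)$ visible. If there is none, no pair with $i\ge p$ is visible. Otherwise $pq/(\rho_p\rho_q)^2\le\tau^{-2}<\Phi(\gamma)$, and so $\rho_p\rho_q<\gamma$. The visible pairs with $p\le i<2p$ have $j\le q$, and they contribute at most $\rho_p^2\rho_q^2$. Summing over $p$ proves \eqref{eq:vis}.

The choice $p=q=1$ in the definition of $\Phi$ shows that $\rho_1^2\le\max\{\gamma,\Phi(\gamma)^{-1/2}\}$. As $M\ge1$, the hypothesis gives $\ell\rho_1^2\le1/2$ for small $c$.

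Before corruption, $Y=|G|$. Then \eqref{eq:mehler} reads
\[
L_{\bv}=1+\sum_{d=2,4,\dots}\theta^dh_d(Y)\langle\bv^{\otimes d},\mathbf{He}_d(\A)\rangle .
\]
Here the Hermite tensor is normalized so that $\mathbf T\mapsto\langle\mathbf T,\mathbf{He}_d(\A)\rangle$ is an isometry from symmetric tensors into $L^2$. Let $\mathbf T_d$ keep those entries $(i_1,\dots,i_d)$ of $\bv^{\otimes d}$ for which $(i_b,i_{b'})$ is visible for all $b\ne b'$. This tensor is symmetric. Grouping the positions in pairs, \eqref{eq:vis} gives $\|\mathbf T_d\|_F\le\bar\gamma^{d/2}$. Define
\[
W_{\bv}=\sum_{d=2,4,\dots}\theta^dh_d(Y)\langle\mathbf T_d,\mathbf{He}_d(\A)\rangle .
\]

Under $P_0$, the $d$th term is a polynomial of degree $2d$ in independent Gaussians, since $h_d$ is even. Let $\nu=2(a+2)\log n$. Gaussian hypercontractivity bounds the $L^\nu$ norm of such a polynomial by $(\nu-1)^d$ times its $L^2$ norm. For small $c$, this gives
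\[
\|W_{\bv}\|_{L^\nu}\le\sum_{j\ge1}(\nu^2\bar\gamma)^j\le\frac\eps{2e}.
\]
Clip $W_{\bv}$ to $[-\eps/2,\eps/2]$, subtract the conditional mean given $\A$, and call the result $\tilde W_{\bv}$. Then $|\tilde W_{\bv}|\le\eps$. Since $\E_0[W_{\bv}\mid\A]=0$,
\begin{equation}\label{eq:clip}
\|W_{\bv}-\tilde W_{\bv}\|_{L^2}^2\le\E_0\bigl[W_{\bv}^2;|W_{\bv}|>\eps/2\bigr]\le e^{-\nu}=n^{-2a-4}.
\end{equation}

The adversary acts with probability $\eps$. Given $\A$, it draws a new observation with density $1-(1-\eps)\tilde W_{\bv}(\A,\cdot)/\eps$ relative to the law of $|G|$. This function is non-negative and has mean one. The resulting $(\eps,n^{-a})$-law has density
\[
1+(1-\eps)(L_{\bv}-1-\tilde W_{\bv})
\]
with respect to $P_0$.

Put $U_{\bv}=L_{\bv}-1-W_{\bv}$, so that $\|U_{\bv}\|_{L^2}^2\le2n^{2a}$. Every entry of $\bv^{\otimes d}-\mathbf T_d$ has size at most $\tau\rho_1^{d-2}$. For a typical pair, the two such tensors have at most $\ell^d$ common non-zero entries. Therefore
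\[
|\E_0[U_{\bv}U_{\bv'}]|\le\sum_{d\ge2}\ell^d\tau^2\rho_1^{2(d-2)}\le2\ell^2\tau^2=\frac{4\ell^2}{\Phi(\gamma)} .
\]
By \eqref{eq:clip} and Cauchy--Schwarz, replacing $W$ by $\tilde W$ changes these inner products by $\O(n^{-2})$. The corrupted laws thus satisfy \eqref{eq:chi} for small $c$ and large $n$. \qed

\end{document}
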